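\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tw}{t_{\rm win}}
\newcommand{\tr}{t_{\rm ring}}
\newcommand{\MI}{\mathrm I}
\begin{document}

\title{{\LARGE\textsf{Block coupling of unilateral fields\\ and a finite group of conserved charges}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which two-point unilateral Markov fields with finitely many states can be perfectly simulated by a subcritical block coupling. They are exactly those whose rows mix in time $O(\log n)$ on a ring of $n$ sites, and a mixing time $O(n^\alpha)$ with $\alpha<1$ is already enough. More generally, if windows of length $L$ mix in time $O(L^\alpha)$, the field is exponentially ergodic and determines a finite group. What the field conserves on a large ring is a twisted conjugacy class of this group, and a subcritical block coupling exists if and only if the group is trivial. Every finite group occurs. No positivity, monotonicity or reversibility is assumed.
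\end{abstract}

Mathematics Subject Classification 2020: Primary 60K35, 65C05; Secondary 60G60, 60J10, 37B15.

Key words and phrases: Unilateral fields, Probabilistic cellular automata, Perfect simulation, Mixing times, Conservation laws.

\section{Introduction}

A two-point unilateral field on the square lattice is built by drawing each value $X_{i,j}$ from a kernel $K(\cdot|X_{i-1,j},X_{i,j-1})$, once the values at its two parents are known. Its ergodic theory goes back to Pickard \cite{Pi} and to Galbraith and Walley \cite{GW}. In this paper the state space $E$ is finite and $K$ is arbitrary; in particular it may have zeros. We read the field one diagonal at a time and call $\xi_t=(X_{i,t-i})_{i\in\Z}$ the {\it row} at time $t$. The rows form a one-dimensional probabilistic cellular automaton, whose law started from $x\in E^\Z$ is denoted by $P_x$.

For a single Markov chain, uniform ergodicity, minorization of a power of the kernel, and the possibility of coupling from the past \cite{PW} are equivalent \cite{MT,MG,FT}. De Santis and Piccioni \cite{DP} looked for the analogue for unilateral fields. They replaced the power of the kernel by a coupling on blocks, and showed that perfect simulation works when the blocks that fail to coalesce do not percolate. At the end of their Section 4 they leave open which uniformly ergodic fields satisfy this condition, and whether there is a simple characterization like the one for chains.

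To state the problem, cut $\Z$ into blocks $B_k=[k\ell+1,(k+1)\ell]$ and fix a height $T$ and a set $J$ of $d$ integers. A {\it block coupling} is a family of fields $(\xi^x_t)_{0\le t\le T}$, $x\in E^\Z$, with laws $P_x$, such that the values of $\xi^x$ on $B_k\times[1,T]$ are a fixed measurable function of the restrictions of $x$ to the blocks $B_{k+j}$, $j\in J$, and of finitely many terms $U_{k-q},\dots,U_{k+q}$ of an i.i.d.\ sequence. The coupling is {\it subcritical} if
\begin{equation}\label{sub}
P(\xi^x_T\hbox{ on }B_0\hbox{ does not depend on }x)>\frac{d-1}{d}.
\end{equation}
Stack independent copies of the coupling, and let $q_k$ be the probability that a block at time $kT$ still depends on $x$. Then $q_{k+1}\le dq_1q_k$, so
\begin{equation}\label{perc}
q_k\le (dq_1)^k ,
\end{equation}
and (\ref{sub}) gives coupling from the past with exponential tails. Inequality (\ref{sub}) is Assumption 4.1 of \cite{DP}, except that there the coupling is built one site at a time. We allow any coupling within a slab, as one does when passing to a power of a kernel. Some such freedom is needed: B\'erard \cite{B2} showed that for noisy addition modulo 2, with small noise, no i.i.d.\ site-by-site coupling coalesces.

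Let $\|\cdot\|$ be the total variation distance, with values in $[0,1]$, and put
$$
D(L,t)=\sup_{x,y}\big\|P_x(\xi_t[1,L]\in\cdot)-P_y(\xi_t[1,L]\in\cdot)\big\| .
$$
The mixing time of a window is $\tw(L)=\min\{t\ge1:D(L,t)\le1/2\}$, and $K$ is {\it exponentially ergodic} if $D(L,t)\le CLe^{-ct}$. For monotone automata, ergodicity implies coupling from the past \cite{BS}, and fast enough polynomial convergence implies exponential convergence \cite{Ho,Lo}. Sufficient conditions for other classes are given in \cite{BMM,MST,MaT}. The closest result to ours is due to B\'erard \cite{B1}. He constructs a finite-range coupling with exponential tails for every exponentially ergodic one-dimensional automaton with {\it positive rates}, meaning that some symbol has positive probability whatever the parents are.

The general answer involves periodic boundary conditions. Run the rows on the ring $\Z/n\Z$, and define $\tr(n)$ like $\tw$, for the whole ring configuration. A {\it sector} of this finite chain is a cyclic subclass of one of its closed communicating classes, so $\tr(n)<\infty$ exactly when there is one sector. We prove in Theorem \ref{main} that, for every kernel,
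\begin{align*}
K\hbox{ has a subcritical block coupling}&\iff \tr(n)=O(\log n)\\
&\iff \tr(n)=O(n^\alpha)\hbox{ for some }\alpha<1 .
\end{align*}
The bound $\tr(n)=O(n)$ is not sufficient.

Rings are needed because windows miss an obstruction, which we identify completely. Suppose only that $\tw(L)=O(L^\alpha)$ for some $\alpha<1$. We show that $K$ is then exponentially ergodic (Theorem \ref{gap}), and that it determines a finite group $G$ together with an automorphism $\varphi$, defined up to inner ones. For all large $n$ the sectors of the ring are the classes of $G$ for the relation
\begin{equation}\label{twist}
g\sim h\,g\,\varphi^n(h)^{-1},\qquad h\in G
\end{equation}
(Theorem \ref{rings}). In particular their number is bounded and eventually periodic. A subcritical block coupling exists if and only if $G$ is trivial. Every pair $(G,\varphi)$ occurs, even for kernels with $D(L,2)=0$ for all $L$. So positive rates cannot be dropped from B\'erard's theorem, and our result says what replaces them. When the rates are positive, it weakens his hypothesis from exponential ergodicity to $D(L,t)\le CLt^{-p}$ with $p>1$.

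For the site-by-site couplings of \cite{DP} our conditions are necessary, but we do not claim that they are sufficient. We do not treat infinite state spaces. Also, a nontrivial $G$ obstructs the coupling of boundary conditions, and not every method of sampling the equilibrium field.

Section \ref{sec2} shows, by an entropy argument, that a discrepancy can be pushed sideways at any prescribed speed. Section \ref{sec3} uses this to build walls that cut the field into finite pieces. In Section \ref{sec4} the recurrent classes of these pieces are shown to form a group. Section \ref{sec5} contains the block algorithm and Section \ref{aria} the examples. Couplings inside trapezoids on several scales were used in \cite{B1}, and the comparison with percolation is that of \cite{DP}. Group-valued invariants of two-dimensional configurations are familiar from tilings and subshifts \cite{CL,GP,Sc,CGHO}, and dynamics that conserve a group product are studied in \cite{BGKL}. Here the group is not given in advance: its existence and its finiteness are deduced from mixing.

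\section{Coupling of two boundary conditions}\label{sec2}

In this section we show that the leftmost discrepancy between two copies of the field can be driven to the right faster than the local rule can spread it. Except in Theorem \ref{main} and in the examples, we work under the following

\begin{assumption}\label{A}
There is $\alpha\in(0,1)$ such that $\tw(L)=O(L^\alpha)$.
\end{assumption}

We fix $\beta\in(\alpha,1)$. Intervals are intervals of integers, and $I^{(t)}$ is the set of sites within distance $t$ of $I$. We use only that the parents of site $i$ are among $i-1,i,i+1$, so every statement has a mirror image.

A {\it trajectory} of height $t$ is a sequence of rows $\zeta_0,\dots,\zeta_t$ in which every value after time $0$ has positive probability given its parents. The {\it cone} over $I$ is $\{(i,s):1\le s\le t,\ i\in I^{(t-s)}\}$. The law of the field on it depends only on the initial row on its {\it base} $I^{(t)}$. The {\it cut} at $i$ is the pair of columns $\{i,i+1\}\times[0,t]$. We shall constantly use two facts.

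\begin{itemize}
\item[(F1)] The restriction to $I\times[0,t]$ of a trajectory from $x$ is also the restriction of a trajectory from any row that agrees with $x$ on $I^{(t)}$. If several intervals are at mutual distances greater than $2t$, restrictions to them of different trajectories from $x$ are realized by a single trajectory from $x$.
\item[(F2)] If two trajectories agree on a cut, the left part of one can be spliced to the right part of the other. Given the values on a cut, the two sides of the random field are independent, and the law of each side depends only on these values and on the initial row on that side.
\end{itemize}
For (F1), fill the disjoint cones first and the other sites afterwards. Fact (F2) holds because no transition involves sites on both sides of a cut.

The {\it basic coupling} applies i.i.d.\ random update functions to the parents of each site, the same for all copies. We often modify it in some disjoint cones. In each of them we use, independently, a coupling of the laws of the cone indexed by the words on its base. Each copy still has the right law. If two initial rows differ only in $I$, and only the cone over $I$ is modified, the copies agree outside $I^{(2t)}$ up to time $t$.

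The first lemma passes from total variation to minorization. Comparisons of this kind are classical for Markov chains, see \cite{ALW}.

\begin{lemma}\label{erase}
For every $L$ we have $D(L,t)\to0$, and there is a unique invariant law $\pi$ on $E^\Z$. Moreover there is $\gamma>0$ such that, for large $L$ and all $t\ge L^\beta$,
\begin{equation}\label{doeblin}
\sum_{u\in E^L}\min_xP_x(\xi_t[1,L]=u)\ge1-e^{-L^\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
The function $D$ is nondecreasing in $L$ and nonincreasing in $t$. Coupling two copies optimally on $[1,L]^{(t)}$ at time $s$ gives $D(L,s+t)\le D(L+2t,s)D(L,t)$, hence $D(L,kt)\le D(L+2kt,t)^k$. Put $s=\lfloor L^\beta/2\rfloor$, and take $t=\tw(5L)$ and $k=\lfloor s/t\rfloor$. We get $D(3L,s)\le2^{-k}$ with $k\ge cL^{\beta-\alpha}$. An invariant law exists by compactness, and every window of length $L$ at time $t$ is within $D(L,t)$ of it. This proves the first two claims.

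Let $p_x$ be the law of $\xi_s$ on $[1,L]^{(s)}$, and let $Q(z,u)$ be the probability that a word $z$ on this interval produces $u$ on $[1,L]$ after $s$ rows. Then
\begin{align*}
P_x(\xi_{2s}[1,L]=u)&\ge\sum_z\big(p_x(z)\wedge\pi(z)\big)\big(Q(z,u)\wedge\pi(u)\big)\\
&\ge\sum_z\pi(z)\big(Q(z,u)\wedge\pi(u)\big)-\pi(u)D(3L,s).
\end{align*}
The last expression does not depend on $x$, and its sum over $u$ is at least $1-2D(3L,s)$. Finally the left side of (\ref{doeblin}) is nondecreasing in $t$.
\end{proof}

Thus we can {\it erase} a long interval $I$ in any time $t\ge|I|^\beta$. This means choosing a coupling in the cone over $I$ under which, on an event of probability at least $1-e^{-|I|^\gamma}$, all copies agree on $I$ at time $t$. Erasing repeatedly confines the memory of an interval to a very small set.

\begin{lemma}\label{compress}
Let $\eta>0$. For large $L$ there are an integer $T\in[L^\beta,2L^\beta]$, a set $Z$ of at most $L^\eta$ sites, a coupling of height $T$ of all copies, and an event of probability at least $1-1/L$ with the following property. Any two copies whose initial rows differ only in $[1,L]$ agree outside $[1,L]^{(2T)}$ at all times, and on that event they agree outside $Z$ at time $T$.
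\end{lemma}
\begin{proof}
Put $L_0=L$, $t_k=\lceil L_k^\beta\rceil$ and $L_{k+1}=2t_k$, and fix $j$ with $\beta^j<\eta$. At stage $k<j$ we have $2^k$ intervals of length $L_k$, starting from $[1,L]$. We erase each of them in time $t_k$, and replace it by the two adjacent intervals of length $L_{k+1}$. For large $L$, induction shows that the intervals of stage $k\ge1$ are separated by at least $L_{k-1}$ sites, so their cones are disjoint. If all erasures succeed, the final discrepancies lie in $2^j$ intervals of length $O(L^{\beta^j})$. The probability of a failure is at most $\sum_{k<j}2^ke^{-L_k^\gamma}\le 1/L$. Take $T=\sum_{k<j}t_k$.
\end{proof}

\begin{lemma}\label{push}
For every integer $v\ge1$ there are $s\ge1$ and $M\ge vs$ such that any two rows that agree on $(-\infty,0]$ have a coupling of height $s$ with these properties. It is basic outside $[-M,M]$, and the copies agree on $(-\infty,-M]$ at all times. At time $s$ they agree on $(-\infty,-s]$, and with probability at least $3/4$ they agree on $(-\infty,vs]$.
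\end{lemma}
\begin{proof}
Take $L$ large and $T$ as in Lemma \ref{compress}, with $\eta=(1-\beta)/2$. Put $\Delta=3(v+1)T$. For $0\le h\le L-T$, let $Y_h$ consist of the values on the cut at $-2T-1$, of height $T$, and of the word $\xi_T[-2T-1,h]$. Start the field from $\pi$ and write
$$
A=\xi_0[-3T-1,0],\qquad B_h=\xi_0[1,h+T],\qquad B=\xi_0[1,L].
$$
The law of $Y_h$ given $\xi_0$ depends only on $(A,B_h)$. Hence the conditional mutual information
$$
g(h)=\MI(B;Y_h|A)=\MI(B_h;Y_h|A)
$$
is nondecreasing in $h$. To bound it, replace $\xi_0$ outside $[-3T-1,L]$ by a fixed symbol, and generate the field by the coupling of Lemma \ref{compress}, with independent randomness $U$. Given $(A,U)$, the variable $Y_h$ is a function of $B$, and on the good event it takes at most $|E|^{|Z|}$ values. Therefore
$$
g(h)\le\MI(B;Y_h|A,U)\le(L^\eta+1)\log|E| .
$$
So for some $h\in[0,L-T-\Delta]$ we have $g(h+\Delta)-g(h)=O(L^{\eta+\beta-1})=o(1)$. By the chain rule,
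$$
\MI(B;Y_{h+\Delta}|A,B_h)=g(h+\Delta)-\MI(B_h;Y_{h+\Delta}|A)\le g(h+\Delta)-g(h).
$$
Let $Q_z$ be the law of $Y_{h+\Delta}$ started from $z$. Let $\bar Q_z$ be its law in the stationary field given $(A,B_h)=z[-3T-1,h+T]$, defined as a fixed law if this word has probability zero. Pinsker's inequality gives
\begin{equation}\label{pinsker}
\int\|Q_z-\bar Q_z\|\,\pi(dz)=o(1).
\end{equation}

Now let $x,y$ agree on $(-\infty,h+3T]$, and run the basic coupling for $2T$ rows. The resulting rows $x',y'$ agree on $(-\infty,h+T]$, so $\bar Q_{x'}=\bar Q_{y'}$. By Lemma \ref{erase}, each has on $[-3T-1,L]$ a law within $o(1)$ of $\pi$. By (\ref{pinsker}), the mean of $\|Q_{x'}-Q_{y'}\|$ is at most $1/4$ when $L$ is large.

Given $x',y'$, the variable $Y_h$ has the same law in both copies. Sample it in common, then couple the conditional laws of $Y_{h+\Delta}$ optimally. They differ with probability $\|Q_{x'}-Q_{y'}\|$. Complete the cone over $[-2T-1,h+\Delta]$ in each copy according to its conditional law. By (F2) we can use the same values in both copies to the left of the cut. Use the basic coupling elsewhere. After moving the origin to $h+3T$, this is the required coupling, with $s=3T$ and $M$ large enough.
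\end{proof}

\begin{corollary}\label{front}
For every integer $v\ge1$ there are $s,M$ such that, for every $k$, two rows that agree on $(-\infty,0]$ can be coupled to agree on $(-\infty,-M-ks]$ up to time $ks$, and with probability at least $1-e^{-k/8}$ on $(-\infty,vks]$ at time $ks$. Moreover $D(vt,t)\le Ce^{-ct}$, with $C,c>0$ depending on $v$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{push} $k$ times with speed $2v+1$. Each time the right end of the half-line of agreement advances by $(2v+1)s$ with conditional probability at least $3/4$, and otherwise retreats by $s$. By Hoeffding's inequality it advances at least $k/2$ times with probability at least $1-e^{-k/8}$. For the last claim, note that the initial values on $(-\infty,-t]$ do not affect $\xi_t[1,\infty)$, so we may make them equal. The first claim with speed $v+2$ then gives $D((v+1)ks,ks)\le e^{-k/8}$, and we conclude by monotonicity.
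\end{proof}

\section{Walls and cells}\label{sec3}

In this section we turn the preceding estimates into exact statements about trajectories. A {\it pattern} is an assignment of values to a set of space-time points. A word $u$ on an interval {\it forces} a pattern if every row that shows $u$ starts some trajectory that shows the pattern.

\begin{lemma}\label{grow}
There are $t_1,M_1\ge1$ such that, for every positive multiple $t$ of $t_1$, every word $u$ on an interval $[a,b]$ with $b-a>2M_1$ forces some pattern on
$$
\big([a+M_1,b-M_1]\times[0,t]\big)\cup\big([a-10t,b+10t]\times\{t\}\big).
$$
If $J$ is an interval with $J^{(2t+2)}\subset[a+M_1,b-M_1]$, the pattern can be chosen to agree on $J\times[0,t]$ with any given trajectory from a row that shows $u$.
\end{lemma}
\begin{proof}
Consider first all rows with given values on $(-\infty,0]$. Take $s,M$ from Corollary \ref{front} with $v=30$. Let $k$ be large, $t_0=ks$, $L=31t_0$ and $t'=\lceil L^\beta\rceil=o(k)$. A successful erasure of $[1,L]$ gives trajectories of height $t'$ which agree on $(-\infty,-2t']$ at all times and on $[1,L]$ at the end. Their top rows have at most $|E|^{2t'}$ different restrictions to $(-\infty,L]$.

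Extend these restrictions by a fixed symbol and choose one as a reference. Couple each of the others to it by Corollary \ref{front}, independently given the reference copy. Since $|E|^{2t'}e^{-k/8}<1$, there is an outcome in which all of them agree on $(-\infty,30t_0-2t']$ after $t_0$ rows. By (F1) the values to the right of $L$ play no role. Put $t_1=t'+t_0$ and $M'=2t'+t_0+M$. We have shown that all our rows start trajectories which agree on $(-\infty,-M']\times[0,t_1]$ and on $(-\infty,10t_1]\times\{t_1\}$.

Let $M_1=M'+t_1+1$. By (F1), $u$ forces a pattern consisting of the cut at $b-M'-1$ and a top word on $[b-M'-1,b+10t_1]$. It also forces a mirror-image pattern near $a$; we enlarge the constants so that they serve for both, which is possible because $t_1$ can be any large integer if $t'$ is increased by a bounded amount. The two regions are at distance greater than $2t_1$, so the patterns are forced jointly. Between the two cuts we splice one fixed trajectory into all the others. This proves the first claim for $t=t_1$, and iteration proves it for multiples.

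For the last claim, (F1) gives a trajectory with the given values on $J\times[0,t]$ and the forced values on the cuts at $a+M_1$ and $b-M_1-1$. Splice it in between these cuts.
\end{proof}

A finite word $z$ is {\it admissible} if $\pi(z)>0$. By Lemma \ref{erase} it then appears at a given place with probability at least $\pi(z)/2$, from any initial row, at every time $t\ge t(z)$. By stationarity, a trajectory that starts with an admissible word on $I^{(t)}$ shows an admissible word on $I$ at time $t$. Every admissible word extends to a row all of whose finite subwords are admissible.

Fix $r=M_1+1$ and an admissible word $w$ on $[-r,r]$. A row has a {\it seed} at $i$ if it shows $w$ on $[i-r,i+r]$.

\begin{lemma}\label{wall}
There are $\tau\ge t(w)$, a pattern $\omega$ on the cut $\{0,1\}\times[0,\tau]$, and words $u_k$ on $[-r-10k\tau,r+10k\tau]$, $k\ge0$, with the following properties. We have $u_0=w$, each $u_k$ has a seed at $0$, and $u_k$ forces the pattern consisting of $\omega$ and of $u_{k+1}$ at time $\tau$.
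\end{lemma}
\begin{proof}
Let $t\ge\max\{t(w),r+1\}$ be a multiple of $t_1$, and put $\tau=2t$. Apply Lemma \ref{grow} to $w$. Apply it again to the resulting top word, with $J=[-r,r]$, prescribing a seed at $0$ at the end. This defines $\omega$ and $u_1$. For $k\ge1$ the word $u_k$ contains $w$, so it forces $\omega$ together with a seed at time $\tau$. Apply Lemma \ref{grow} to $u_k$ with height $\tau$, prescribing this on $J\times[0,\tau]$.
\end{proof}

A trajectory of height $k\tau$ has a {\it wall} at $i$ if it has a seed at $i$ at the times $0,\tau,\dots,k\tau$ and repeats $\omega$ on the cut at $i$. A seed forces a wall of any such height.

A {\it cell} of width $n>2r+2\tau$ is a word on $[-r,n+r]$ with seeds at $0$ and $n$. When a row has seeds at $a$ and $b$ we speak of its cell on $[a,b]$. The product $x*y$ of two cells is obtained by overlapping the last seed of $x$ with the first seed of $y$, so widths add. We regard $w$ as a neutral cell of width $0$.

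A cell $x$ of width $n$ {\it leads} to $x'$ in $k$ steps if some trajectory of height $k\tau$, with walls at $0$ and $n$, starts with $x$ and ends with $x'$. By splicing at the walls, such a trajectory then exists from {\it every} row that shows $x$. Hence steps can be composed, and an admissible cell leads only to admissible cells. By (F1) every cell leads to some cell in one step, and admissible cells of every width exist. By (F2), if $x$ leads to $x'$ and $y$ leads to $y'$ in $k$ steps, then $x*y$ leads to $x'*y'$ in $k$ steps.

\begin{lemma}\label{prefix}
Let $z$ be an admissible cell of width $l$, or $z=w$ and $l=0$. There is $n(z)$ such that for every $n\ge n(z)$ there is a cell $p$ of width $n$ with the following property. If $m\ge n(z)$ and $k$ is large, every cell of width $n+l+m$ leads in $k$ steps to a cell of the form $p*z*y$.
\end{lemma}
\begin{proof}
Choose $q\ge1$ with $q\tau\ge t(z)$ and put $n(z)=2r+(2q+12)\tau$. Choose $j$ with
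$$
n+l+q\tau\le10j\tau<n+l+(q+10)\tau .
$$
Start from a row that shows the given cell. The support of $u_j$ is at distance greater than $2\tau$ from the seed at $n+l+m$. So by Lemma \ref{wall} and (F1) we can reach a row that shows $u_j$ in $j$ steps, keeping both walls.

Since $n-2r>2q\tau$, some trajectory of height $q\tau$ from one such row has a wall at $0$ and ends with $z$ placed at $n$. Its restriction to $[-r,n+l+r]\times[0,q\tau]$ is forced by $u_j$, whose support contains the base of this interval. This defines $p$. Since $m-2r>2q\tau$, the right wall can be kept as well. Thus $k=j+q$ works. For larger $k$, begin with arbitrary steps.
\end{proof}

\section{The group of a kernel}\label{sec4}

We now study the finite directed graph formed by the cells of a given width. Choose $n_0\ge n(w)$ so that Lemma \ref{prefix} for $z=w$ and its mirror image hold for $n,m\ge n_0$. All cells of a width at least $2n_0$ lead, in the same number of steps, into a set of at most $|E|^{n_0}$ cells. Hence the periods of the closed communicating classes are bounded uniformly in the width. Let $\theta/\tau$ be a common multiple of all these periods. {\it From now on a step consists of $\theta$ rows.}

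The closed communicating classes are now aperiodic. We simply call them {\it classes}, call their elements {\it recurrent}, and write $S(n)$ for the set of classes of width $n$. Every cell leads to some class. By aperiodicity, if $x$ leads to $\lambda$ and $y$ leads to $\mu$, then $x*y$ leads to every element of $\lambda*\mu=\{x'*y':x'\in\lambda,\ y'\in\mu\}$.

For $m\ge n_0$, call $\lambda\in S(n)$ an {\it $m$-prefix} if, for all $m'\ge m$, every cell of width $n+m'$ leads to some $x*y$ with $x\in\lambda$. By Lemma \ref{prefix} there is an $n_0$-prefix $\iota_n\in S(n)$ for each $n\ge n_0$. A prefix consists of admissible cells, as we see by starting from a long admissible cell.

If $\lambda\in S(n)$ is an $m$-prefix, each class of width $n+m$ contains $\lambda*\mu$ for some $\mu\in S(m)$, and different classes require different $\mu$. So $|S(n+m)|\le|S(m)|$. Taking $\lambda=\iota_n$, we see that $|S(m)|$ equals a constant $N$ for all $m$ beyond some $n_1\ge n_0$. Counting now gives more:
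\begin{equation}\label{count}
\parbox{0.83\textwidth}{\it if $\lambda\in S(n)$ is an $m$-prefix and $m\ge n_1$, then for every $\mu\in S(m)$ the set $\lambda*\mu$ lies in a class $\lambda\mu$, and $\mu\mapsto\lambda\mu$ is a bijection from $S(m)$ onto $S(n+m)$.}
\end{equation}

\begin{lemma}\label{all}
There is $n_2\ge n_1$ such that every class of width at least $n_2$ is an $n_2$-prefix.
\end{lemma}
\begin{proof}
Let $V_m(n)\subset S(n)$ be the set of $m$-prefixes. It increases with $m$, and we put $V(n)=\bigcup_mV_m(n)$. For $n\ge n_1$, multiplication by $\iota_{n'}$ maps $V_m(n)$ injectively into $V_m(n'+n)$, by (\ref{count}) and two applications of the definition. Let $|V_m(n)|$ attain its maximum over $m\ge n_0$, $n\ge n_1$ at $(m_*,n_*)$, and put $n_3=\max\{m_*,n_*+n_0\}$. For $n\ge n_3$ it follows that $V(n)=V_{m_*}(n)$, and that the size of this set does not depend on $n$. If $n,n'\ge n_3$ and $\lambda\in V(n')$, multiplication by $\lambda$ likewise maps $V(n)$ into $V(n'+n)$, hence onto it. So for $\mu\in S(n)$,
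\begin{equation}\label{iff}
\mu\in V(n)\iff\lambda\mu\in V(n'+n).
\end{equation}

Let an admissible cell $z$ of width at least $n_3$ lead to a class $\mu$. Take $p$ from Lemma \ref{prefix}, of width at least $n_3$, and let $p$ lead to $\lambda$. That lemma shows that $\lambda$ and $\lambda\mu$ are prefixes. By (\ref{iff}), so is $\mu$.

It now suffices to show that every class $\nu$ of large width $n$ contains a product of three admissible cells of widths at least $n_3$. Indeed $\nu$ is then a product of three prefixes, and $\nu\in V(n)$ by (\ref{iff}).

Let $t$ be a large multiple of $\theta$ and let $n\ge10t+n_0$. Using $\iota_a$ and its mirror analogue, we find in $\nu$ a cell $x*y*x'$, where $y$ has width $n_0$, and $x,x'$ are admissible with widths $a,a'\ge5t$. Extend it to a row whose finite subwords in $(-\infty,a]$ and in $[a+n_0,\infty)$ are admissible. Put $i=a-2t$ and $j=a+n_0+2t$. At time $t$ the field has seeds at both $i$ and $j$ with probability at least $(\pi(w)/2)^2$, since the two cones are disjoint. The word on $[i-r,j+r]$ fails to be admissible with probability at most $D(5t,t)$, which tends to $0$. So some trajectory of height $t$ ends with an admissible cell on $[i,j]$. By (F1) it can also have walls at $0$ and $n$. Its top cells on $[0,i]$ and $[j,n]$ are admissible, because their bases lie in $(-\infty,a]$ and $[a+n_0,\infty)$. The product of the three cells belongs to $\nu$.
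\end{proof}

Enlarge $n_2$ so that the mirror statement holds too. By (\ref{count}), the set $S=\bigcup_{n\ge n_2}S(n)$ is a semigroup, in which left or right multiplication by a class of width $n$ is a bijection $S(m)\to S(n+m)$. So $S$ is cancellative, and any two elements have a common right multiple. By Ore's theorem \cite[\S1.10]{CP}, a semigroup with these two properties embeds in a group $\Gamma$ consisting of the fractions $\lambda\mu^{-1}$. Width extends to a surjective homomorphism $\deg:\Gamma\to\Z$. A fraction $\lambda\mu^{-1}$ of degree $n\ge n_2$ lies in $S(n)$, since $\nu\mu=\lambda$ has a solution $\nu\in S(n)$. Hence
$$
G=\ker(\deg)
$$
is a finite group of order $N$. We fix $\sigma\in\Gamma$ of degree $1$ and put $\varphi(g)=\sigma g\sigma^{-1}$ for $g\in G$.

\begin{lemma}\label{charge}
{\rm(a)} Among cells of width at least $n_2$, the recurrent ones are admissible, and each admissible cell $z$ leads to exactly one class $\chi(z)$, called its {\em charge}.

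{\rm(b)} Let two trajectories, whose height $t$ is a multiple of $\theta$, agree outside an interval $J$ at all times. Suppose that their bottom rows have admissible cells on $[a,b]\supset J^{(2t+n_2)}$. Suppose that their top rows have seeds at $a',b'\in J$, with $b'-a'\ge n_2$, and agree outside $[a',b']$. Then the top cells on $[a',b']$ are admissible, and they have equal charges if and only if the bottom cells do.
\end{lemma}
\begin{proof}
(a) Recurrent cells belong to prefixes, so they are admissible. By Lemma \ref{prefix}, a wide class $\nu$ contains a cell $p*z*y$ with $p,y$ of widths at least $n_2$. Fix classes $\lambda,\rho$ to which $p,y$ lead. If $z$ leads to $\mu$, then $\lambda\mu\rho=\nu$, and this determines $\mu$.

(b) Admissibility follows from stationarity. By (F1), modify the first trajectory outside $J^{(r)}$ so that it has walls at $a$ and $b$. Splice the second one into it along cuts just outside $J$. This shows that the bottom cells lead to $p*u*p'$ and $p*u'*p'$, where $u,u'$ are the top cells and $p,p'$ are common to both. Their charges are therefore $\lambda\chi(u)\rho$ and $\lambda\chi(u')\rho$, for the same $\lambda,\rho$.
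\end{proof}

We can now describe everything that the field conserves on a ring.

\begin{theorem}\label{rings}
Under Assumption \ref{A}, for $n\ge2n_2$ the sectors of the ring of length $n$ are in bijection with the classes of $G$ for the relation {\rm(\ref{twist})}. In particular, when $\varphi^n$ is the identity, their number is the number of conjugacy classes of $G$.
\end{theorem}
\begin{proof}
Observe the ring every $\theta$ rows, and identify a cell of width $n$ with a ring configuration that has a seed at $0$. The two walls of a cell carry the same pattern, so each step between cells is a possible transition of the observed chain. Every ring configuration can acquire a seed at $0$ and then become a recurrent cell. Hence each closed class of the observed chain contains a class of cells and is aperiodic. These closed classes are therefore the sectors.

It suffices to show that $\lambda'\in S(n)$ is accessible from $\lambda\in S(n)$ on the ring if and only if $\lambda'=g\lambda g^{-1}$ for some $g\in G$. Indeed this relation is symmetric, we have $S(n)=G\sigma^n$, and $h(g\sigma^n)h^{-1}=hg\varphi^n(h)^{-1}\sigma^n$.

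Let $g\in G$, and write $\lambda=\mu\nu$ with $\mu,\nu\in S$ of widths $m$ and $n-m$. A configuration in $\mu*\nu$, read from its seed at $m$, lies in the class $\nu\mu=(\nu g^{-1})(g\mu)$. So it can be moved into $(\nu g^{-1})*(g\mu)$. Read again from site $0$, it lies in $(g\mu)*(\nu g^{-1})\subset g\lambda g^{-1}$.

Conversely, take a ring trajectory from $x\in\lambda$ to $x'\in\lambda'$, of height $t\in\theta\mathbb N$, and lift it to an $n$-periodic trajectory $\zeta$ on $\Z$. Fix $q$ with $qn>2t+2r$. By (F1), the initial row starts a trajectory that has a wall at $0$ and agrees with $\zeta$ on $[qn-r,\infty)$. It starts another that has a wall at $0$ and agrees with $\zeta$ on $(-\infty,-qn+r]$. Translate the second by $(2q+k)n$ and splice it to the first. We see that, for every $k\ge1$, the cell $x^{*(2q+k)}$ leads to $p*x'^{*k}*p'$, where $p,p'$ have width $qn$ and do not depend on $k$. If they lead to $\rho,\rho'$, then
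$$
\lambda^{2q+k}=\rho\lambda'^k\rho',\qquad k\ge1 .
$$
Comparing $k=1$ with $k=2$ gives $\lambda=\rho\lambda'\rho^{-1}=g\lambda'g^{-1}$, where $g=\rho\lambda'^{-q}\in G$.
\end{proof}

\begin{proposition}\label{canon}
Up to isomorphism, the pair $(\Gamma,\deg)$ depends only on $K$. Hence so does $G$, and so does $\varphi$ up to inner automorphisms.
\end{proposition}
\begin{proof}
Let $\tilde w,\tilde\theta,\tilde\Gamma,\tilde G$ come from a second choice of seeds and walls. In the middle of a wide recurrent cell we can produce $\tilde w$. By (F1) we can then keep a wall of the second kind there forever, together with the two outer walls. Some cell $c$ repeats at times divisible by $\theta\tilde\theta$. So there is a trajectory from $c$ to $c$ with all three walls, of a height $\Theta$ divisible by $\theta\tilde\theta$.

For a wide recurrent cell $x$, the cell $c*x*c$ is recurrent, hence admissible. Between its two marked copies of $\tilde w$ it contains an admissible cell $F(x)$ of the second kind. Let $\psi(x)\in\tilde\Gamma$ be its charge. If $x,x'$ are in the same class, $x$ leads to $x'$ in a multiple of $\Theta$ rows. By splicing, $F(x)$ leads to $F(x')$, so $\psi(x)=\psi(x')$. Conversely, if $\psi(x)=\psi(x')$, then $F(x)$ and $F(x')$ lead to a common cell in a multiple of $\Theta$ rows. Splicing at the walls of the second kind shows that $c*x*c$ and $c*x'*c$ lead to a common cell. By cancellation, $x$ and $x'$ are in the same class.

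Finally, the product of $F(x)$ and $F(y)$ is $F(x*c*y)$, so $\psi(\lambda)\psi(\mu)=\psi(\lambda\chi(c)\mu)$. Thus $\lambda\mapsto\psi(\lambda\chi(c)^{-1})$, defined in large degrees, is injective, multiplicative and degree preserving. It extends to an embedding of $\Gamma$ in $\tilde\Gamma$, so $|G|\le|\tilde G|$. By symmetry the orders are equal, and the embedding is onto.
\end{proof}

\section{Block algorithms and mixing times}\label{sec5}

In this section we return to probability. The first step is to show that a discrepancy which carries no charge can be removed locally.

\begin{lemma}\label{heal}
There is an integer $R\ge1$ such that the following holds for large $m$. Let $x,y$ be rows that differ only in $[1,m]$. Suppose that $G$ is trivial, or that $x$ and $y$ have admissible cells of equal charge on an interval containing $[-4Rm,4Rm]$. Then they have a coupling of height $Rm$ under which the copies agree outside $[-2Rm,2Rm]$ at all times, and coincide at time $Rm$ with probability at least $1-(e|E|)^{-m}$.
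\end{lemma}
\begin{proof}
Take $s,M$ from Lemma \ref{push} with $v=10$. We proceed in rounds, keeping track of an interval $(i,j]$ that contains all discrepancies. There will be $O(m)$ rounds. Each has bounded duration and extends the region of disagreement by a bounded amount, with bounds depending only on $K$. We choose $R$ so that all rounds, and the auxiliary trajectories below, keep the disagreement within $[-Rm,Rm]$ and end by time $Rm$.

If $j-i>M$, apply Lemma \ref{push} at $i$. The right end moves to $j+s$, because the coupling is basic to the right of $j$. So the length decreases by $9s$ with probability at least $3/4$, and otherwise increases by $2s$.

If $j-i\le M$, we claim that the two current rows start trajectories of bounded height which agree outside a bounded neighbourhood of $(i,j]$ and end in the same row. Choose $t\in[t(w),t(w)+\theta)$ so that the total elapsed time becomes a multiple of $\theta$. Follow for $t$ rows two trajectories that agree outside $(i-t,j+t]$ and produce seeds at sites $a',b'$ on either side of this interval, at bounded distance from it, with $b'-a'\ge n_2$. The two cells on $[a',b']$ lead to the same class. This is clear if $G$ is trivial. Otherwise it follows from Lemma \ref{charge}(b), applied to the entire trajectories from $x$ and $y$. Since their width is bounded, the two cells lead to a common cell in a bounded number of steps. By (F2) we can use the same trajectory outside the walls. This proves the claim.

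Now take two cuts, at bounded distance, outside that neighbourhood and too far for $(i,j]$ to influence them during the round. Their joint law is the same in both copies. Sample them and their exterior in common, and sample the two interiors independently, as (F2) allows. Only boundedly many transitions are needed to realize the trajectories of the claim between the cuts. So the copies merge with probability at least some fixed $\delta>0$. If they do not, the new length is at most a constant $M_2$.

Choose $\varepsilon>0$ so small that
$$
\kappa=\max\Big\{\tfrac34e^{-9s\varepsilon}+\tfrac14e^{2s\varepsilon},\ (1-\delta)e^{\varepsilon M_2}\Big\}<1 .
$$
Consider the quantity equal to $e^{\varepsilon(j-i)}$ before merging and to $0$ afterwards. Its conditional mean contracts by a factor $\kappa$ in each round. So the copies fail to merge in $k$ rounds with probability at most $e^{\varepsilon m}\kappa^k$, which is at most $(e|E|)^{-m}$ for some $k=O(m)$. Continue with the basic coupling up to time $Rm$.
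\end{proof}

We are ready to characterize the kernels for which a block algorithm works.

\begin{theorem}\label{main}
For any kernel $K$ on a finite set the following are equivalent.
\begin{itemize}
\item[\rm(i)] $K$ has a subcritical block coupling.
\item[\rm(ii)] $\tr(n)=O(\log n)$ as $n\to\infty$.
\item[\rm(iii)] $\tr(n)=O(n^\alpha)$ as $n\to\infty$, for some $\alpha<1$.
\item[\rm(iv)] Assumption \ref{A} holds and every large ring has a single sector.
\item[\rm(v)] Assumption \ref{A} holds and $G$ is trivial.
\end{itemize}
In {\rm(i)} one can always take $d=3$.
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). Under (iii) we have $t=\tr(3L)\le L$ for large $L$. The cone of height $t$ over $[1,L]$ then embeds in the ring of length $3L$, so $\tw(L)\le t$ and (iv) follows. By Theorem \ref{rings}, (iv) says that $G$ has a single conjugacy class, which gives (v).

Assume (v). Let $\ell$ be large, $t=\lceil(2\ell)^\beta\rceil$ and $m=2t$. Cut the line, or a large ring, into blocks with lengths between $\ell$ and $2\ell$; on the line take them all of length $\ell$. The coupling has two stages.

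In the first stage we erase, in time $t$, each block deprived of $t$ sites at both ends. The cones are disjoint. What is left unerased is a zone of $m$ sites around each boundary between blocks.

In the second stage we treat each zone, identified with $[1,m]$, inside the cone of height $Rm$ over $[-2Rm-1,2Rm+1]$. Fix a word on the part of the base outside the zone. There are $|E|^m$ ways to fill the zone. Couple each of them to a reference one by Lemma \ref{heal}, independently given the reference copy, and restrict to the cone. With probability at least $1-e^{-m}$ all of them have the same top word. They always agree outside $[-2Rm,2Rm]$, so with the basic coupling elsewhere the content of the zone has no effect outside the cone. These cones are disjoint because $m=o(\ell)$.

The values over a block depend on the initial row only through that block and its two neighbours. Its top word does not depend on the initial row if the three erasures and the treatments of its two zones succeed. This has probability at least $1-3e^{-(\ell/2)^\gamma}-2e^{-m}$, which exceeds $3/4$ for large $\ell$. We have proved (i) with $d=3$. On the ring, the argument for (\ref{perc}) shows that after $k$ slabs the configuration depends on the initial one with probability at most $n(3/4)^k$. This proves (ii).

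Finally assume (i). By (\ref{perc}), $K$ is exponentially ergodic, so Assumption \ref{A} holds. Let $n$ be a large multiple of $\ell$ with $\varphi^n$ the identity. Feed the coupling with $n$-periodic rows, and with variables $U_k$ that are i.i.d.\ within a period of $n/\ell$ blocks and repeated periodically. A single transition involves boundedly many consecutive $U_k$, which have the same joint law as before. So almost surely we obtain trajectories on the ring. The bound (\ref{perc}) remains valid, and hence all ring configurations can reach the same configuration at the same time. The ring has one sector, and $G$ is trivial by Theorem \ref{rings}.
\end{proof}

\begin{remark}\rm
With positive rates every ring has a single sector, since one constant configuration can be reached from all others in one row. So the minorization condition of \cite{DP}, with any positive constant, makes Assumption \ref{A} necessary and sufficient for (i).

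When (i) fails, every block coupling has $q_k\ge c/k$ for all $k$, so its coalescence time has infinite mean. To see this, let $j_0\ge1$ be such that $J\subset[-j_0,j_0]$. Stacking $k$ slabs and grouping $kj_0$ blocks gives a block coupling with $d=3$, whose failure probability is at most $kj_0q_k$. This must be at least $1/3$.
\end{remark}

If $G$ is nontrivial, discrepancies cannot always be removed. They can still be carried out of a long window, by many local moves that take place during the same time interval. This gives our last theorem.

\begin{theorem}\label{gap}
Under Assumption \ref{A} there are $C,c>0$ such that $D(L,t)\le CLe^{-ct}$ for all $L,t$. In particular $\tw(L)=O(\log L)$.
\end{theorem}
\begin{proof}
Let $t$ be a large multiple of $\theta$. Put $m=8t$, $\Lambda=7Rm$ and $W_p=[p-\Lambda,p+\Lambda]$. Call a word $z$ on $W_p$ {\it regular} if:
\begin{itemize}
\item[(1)] it is admissible, and it has a seed at some point of each subinterval of length $t$ of $[p-\Lambda+r,p+\Lambda-r]$;
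\item[(2)] there are $N$ admissible words on $W_p$, equal to $z$ outside $[p-2t,p+2t]$, whose cells on $[a,b]$ have distinct charges whenever $z$ has seeds at $a\le p-3t$ and $b\ge p+3t$.
\end{itemize}
We claim that, from any initial row, $\xi_t$ is regular on $W_p$ with probability at least $1-Ce^{-ct}$. Since $\Lambda=O(t)$, by Corollary \ref{front} it suffices to check this for one initial row. Consider $N$ rows showing the cells $u*z_\lambda*u'$ and equal elsewhere. Here $u,u'$ are very wide recurrent cells, and $z_\lambda$, placed at $p$, runs through representatives of the classes $\lambda\in S(n_2)$. Run the basic coupling. At time $t$ all copies are admissible on $W_p$, and (2) holds by Lemma \ref{charge}. Given $\xi_{t-\tau}$, seeds appear at sites more than $2r+2\tau$ apart independently, each with probability at least $\pi(w)/2$. So (1) fails with exponentially small probability, and the claim follows.

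Let $x,y$ be arbitrary rows and put $I=[1,L]^{(Rm)}$. Cover $\Z$ by intervals of length $3\Lambda$ separated by gaps of length $2t$. Couple the two copies in the cones over these intervals, optimally on top, and let $x',y'$ be the rows at time $t$. By Corollary \ref{front} and the claim, outside an event of probability $C(L+t)e^{-ct}$ the rows $x',y'$ agree on $I^{(3\Lambda)}$ off the gaps, and both are regular on $W_p$ for all $p\in I^{(2\Lambda)}$. Fix such $x',y'$.

Choose sites $p_0<\dots<p_k$ in $I^{(5t)}$, outside the gaps, with $p_{j+1}-p_j\le3t$, and with $p_0$ to the left and $p_k$ to the right of $I^{(2t)}$. Let $s_j$ equal $y'$ on $(-\infty,p_j]$ and $x'$ on $(p_j,\infty)$. Since $W_{p_j}$ meets at most one gap, $s_j$ coincides on it with $x'$ or with $y'$. So $s_j$ is regular there.

We define rows $h_j$ that are admissible on $W_{p_j}$ and equal to $s_j$ outside $[p_j-2t,p_j+2t]$, starting from $h_0=s_0$. Given $h_j$, choose seeds $a<p_j<b$ of $s_j$ at distances between $5Rm$ and $5Rm+t$ from $p_j$. They are also seeds of $s_{j+1}$, and $[a-r,b+r]\subset W_{p_j}\cap W_{p_{j+1}}$. Only $N$ charges of degree $b-a$ exist. So by (2) we can choose $h_{j+1}$ with the same charge as $h_j$ on $[a,b]$.

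The rows $h_j$ and $h_{j+1}$ differ only in an interval of length $m$, and Lemma \ref{heal} applies to them. So the laws of $\xi_{Rm}$ started from them are within $e^{-m}$. On $I$ we have $h_0=x'$ and $h_k=y'$, and $k=O(L+t)$. Summing over $j$ gives
$$
D\big(L,(1+8R)t\big)\le C(L+t)\big(e^{-ct}+e^{-8t}\big).
$$
The theorem follows because $D$ is nonincreasing in time.
\end{proof}

\section{Examples}\label{aria}

\noindent{\bf Example 1.} We show that every finite group $H$, with every automorphism $\psi$, arises from a kernel. Let $\Gamma_0$ be the semidirect product generated by $H$ and an element $s$ of infinite order, with $shs^{-1}=\psi(h)$. Give $H$ degree $0$ and $s$ degree $1$. Take $E=H\times Hs$, and let $K(\cdot|(a_1,b_1),(a_2,b_2))$ be uniform on the pairs $(a,b)\in E$ with
$$
ab=b_1a_2 .
$$
Write $\xi_t(i)=(a_t(i),b_t(i))$ and $c_t(i)=b_t(i-1)a_t(i)$. The variables $a_t(i)$, $t\ge1$, are i.i.d.\ uniform, and
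\begin{equation}\label{gauge}
c_1(i)=a_1(i-1)^{-1}\,c_0(i-1)\,a_1(i).
\end{equation}
On the line, the $c_1(i)$ are therefore i.i.d.\ uniform on $Hs$. Hence $\xi_2$ is i.i.d.\ uniform on $E$, whatever $\xi_0$ is, and $D(L,2)=0$ for all $L$.

To identify $\Gamma$, put $\Pi_t=a_t(1)b_t(1)\cdots a_t(n)b_t(n)$. The rule gives
$$
\Pi_{t+1}=b_t(0)\,\Pi_t\,b_t(n)^{-1}.
$$
Between two walls we have $b_t(0)=b_t(n)$, and this value is prescribed by $\omega$. So each step conjugates $\Pi$ by a fixed element of $\Gamma_0$. A recurrent cell returns to itself in $k$ and in $k+1$ steps for large $k$, so this element commutes with its value of $\Pi$. It follows that $\Pi$ is conserved by all steps. Since $\Pi$ is multiplicative on cells, it induces a degree preserving homomorphism $\Gamma\to\Gamma_0$. This is onto, because one free site in a cell lets $\Pi$ take any value in $Hs^n$.

On a ring, (\ref{gauge}) applies a uniform element of $H^{\Z/n\Z}$ to $c_0$. Two sequences are in the same orbit of this action when their products $c_0(0)\cdots c_0(n-1)$ are conjugate by an element of $H$. So the law of $\xi_2$ depends only on this conjugacy class, and the number of sectors is at most the number of such classes in $Hs^n$. Take $n$ large and divisible by the orders of $\varphi$ and $\psi$. By Theorem \ref{rings}, $G$ has no more conjugacy classes than its quotient $H$. The kernel is thus trivial, and $\Gamma\cong\Gamma_0$.

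For $H=\Z/2\Z$ we obtain a four-state field that reaches equilibrium in two rows and has no subcritical block coupling. For $H=\Z/3\Z$ and $\psi(h)=-h$, large odd rings have one sector and large even rings have three. So in Theorem \ref{main}(iv) it is not enough to have one sector for infinitely many $n$.

\medskip
\noindent{\bf Example 2.} We show that $\alpha=1$ cannot be allowed in Theorem \ref{main}(iii). Kari \cite{Ka} decorated Robinson's tiles \cite{Ro} to obtain a set of Wang tiles which tiles the plane, and in which, after a reflection, a tile is determined by its left and lower neighbours. We use the following property of Robinson's hierarchy. A correctly tiled square of side $C2^k$ contains a supertile $[1,2^k-1]^2$, whose crosses are exactly the points whose two coordinates have the same $2$-adic valuation.

Let $E$ consist of the tiles and a symbol $\dagger$. Let $K$ output the tile that matches the two parents, and output $\dagger$ if there is no such tile or if a parent is $\dagger$. In a supertile of side at least $5n$, the point $(n,5n)$ is a cross and $(2n,4n)$ is not. So no correctly tiled square of side $C'n$ has period $(n,-n)$. On the ring of length $n$, the symbol $\dagger$ must therefore appear within $O(n)$ rows, and it fills the ring in $n$ further rows. Thus $\tr(n)=O(n)$. On the line, a diagonal of a tiling of the plane never produces $\dagger$, while the constant row $\dagger$ is fixed. So $D(1,t)=1$ for all $t$, and no block coupling is subcritical.

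\begin{thebibliography}{99}

\bibitem{ALW} D. Aldous, L. Lov\'asz, P. Winkler, Mixing times for uniformly ergodic Markov chains. {\it Stoch. Proc. Appl.} {\bf 71}: 165--185 (1997).

\bibitem{BGKL} S. Balasubramanian, S. Gopalakrishnan, A. Khudorozhkov, E. Lake, Glassy word problems: ultraslow relaxation, Hilbert space jamming, and computational complexity. {\it Phys. Rev. X} {\bf 14}: 021034 (2024).

\bibitem{B1} J. B\'erard, Coupling from the past for exponentially ergodic one-dimensional probabilistic cellular automata. arXiv:2106.07219 (2021).

\bibitem{B2} J. B\'erard, A probabilistic cellular automaton that admits no successful basic i.i.d.\ coupling. arXiv:2207.14569 (2022).

\bibitem{BS} J. van den Berg, J.E. Steif, On the existence and nonexistence of finitary codings for a class of random fields. {\it Ann. Probab.} {\bf 27}: 1501--1522 (1999).

\bibitem{BMM} A. Bu\v{s}i\'c, J. Mairesse, I. Marcovici, Probabilistic cellular automata, invariant measures, and perfect sampling. {\it Adv. Appl. Prob.} {\bf 45}: 960--980 (2013).

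\bibitem{CGHO} N. Chandgotia, S. Gangloff, B. Hellouin de Menibus, P. Oprocha, On the cohomology of homshifts. arXiv:2510.11969 (2025).

\bibitem{CP} A.H. Clifford, G.B. Preston, The algebraic theory of semigroups, Vol.~I. AMS, Providence, 1961.

\bibitem{CL} J.H. Conway, J.C. Lagarias, Tiling with polyominoes and combinatorial group theory. {\it J. Combin. Theory Ser. A} {\bf 53}: 183--208 (1990).

\bibitem{DP} E. De Santis, M. Piccioni, Perfect simulation for unilateral fields. arXiv:math/0402136 (2004).

\bibitem{FT} S.G. Foss, R.L. Tweedie, Perfect simulation and backward coupling. {\it Comm. Statist. Stoch. Models} {\bf 14}: 187--203 (1998).

\bibitem{GW} R.F. Galbraith, D. Walley, Ergodic properties of a two-dimensional binary process. {\it J. Appl. Prob.} {\bf 17}: 124--133 (1980).

\bibitem{GP} W. Geller, J. Propp, The projective fundamental group of a $\Z^2$-shift. {\it Ergodic Theory Dynam. Systems} {\bf 15}: 1091--1118 (1995).

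\bibitem{Ho} R. Holley, Possible rates of convergence in finite range, attractive spin systems. {\it Contemp. Math.} {\bf 41}: 215--234 (1985).

\bibitem{Ka} J. Kari, The nilpotency problem of one-dimensional cellular automata. {\it SIAM J. Comput.} {\bf 21}: 571--586 (1992).

\bibitem{Lo} P.-Y. Louis, Ergodicity of PCA: equivalence between spatial and temporal mixing conditions. {\it Electron. Comm. Probab.} {\bf 9}: 119--131 (2004).

\bibitem{MST} I. Marcovici, M. Sablik, S. Taati, Ergodicity of some classes of cellular automata subject to noise. {\it Electron. J. Probab.} {\bf 24}, paper 41 (2019).

\bibitem{MaT} I. Marcovici, S. Taati, Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904 (2026).

\bibitem{MT} S.P. Meyn, R.L. Tweedie, Markov chains and stochastic stability. Springer-Verlag, London, 1993.

\bibitem{MG} D.J. Murdoch, P.J. Green, Exact sampling from a continuous state space. {\it Scand. J. Statist.} {\bf 25}: 483--502 (1998).

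\bibitem{Pi} D.K. Pickard, Unilateral Markov fields. {\it Adv. Appl. Prob.} {\bf 12}: 655--671 (1980).

\bibitem{PW} J.G. Propp, D.B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics. {\it Random Structures Algorithms} {\bf 9}: 223--252 (1996).

\bibitem{Ro} R.M. Robinson, Undecidability and nonperiodicity for tilings of the plane. {\it Invent. Math.} {\bf 12}: 177--209 (1971).

\bibitem{Sc} K. Schmidt, Tilings, fundamental cocycles and fundamental groups of symbolic $\Z^d$-actions. {\it Ergodic Theory Dynam. Systems} {\bf 18}: 1473--1525 (1998).

\end{thebibliography}
\end{document}
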